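\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Lip}{\mathscr{L}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Width Threshold for Universal Approximation\\ by Expected Transformers}
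\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected transformer of Biswal, Elamvazhuthi, and Sonthalia turns a sequence model into a mean-field vector field by averaging its output over $n$ independent particles. This paper determines which attention architectures become universal under this averaging. Let the particles lie in $[0,1]^d$, and let the attention layers have total value dimensions $m_1,\dots,m_L$. We prove that expected transformers are uniformly dense in the continuous mean-field vector fields if and only if $s:=m_1+\dots+m_{L-1}\ge d$. In the universal regime, it suffices to pool the center of mass and then a single scalar. This already gives the approximation rate known for transformers of unrestricted width, although the same networks are not universal before averaging. When $s<d$, the worst-case error over Lipschitz vector fields does not vanish as $n\to\infty$, and we show that its order is exactly $m_L^{-1/(d-s)}$. In particular, a single attention layer of bounded total value dimension is never universal.
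\end{abstract}

\section{Introduction}
\label{sec:intro}

Flocks, swarms, and the neurons of a wide network are all modeled as populations of identical particles, each of which responds to the distribution of the rest. For a large population with distribution $\mu$, a typical particle obeys
\[
    \dot z=\F(z,\mu),
\]
so identifying the system amounts to learning a function of a point and a probability measure. \citet{biswal} propose to do this with an ordinary transformer $T$. They place $n$ independent samples from $\mu$ next to a query point $x$ and average the output at the query. The result is the \emph{expected transformer} $\T_n(x,\mu)$. They bound its error by a sampling term plus the worst-case error $\mathcal E$ of $T$ over all configurations of $n+1$ particles.

In that analysis, the randomness of the sample is only a cost, and the expressive power must come from a uniform approximation theorem for $T$. The standard theorems of this kind use an attention layer whose width grows \citep{alberti,siegel}, or a growing number of attention layers \citep{furuya}. Yet $\T_n$ can be accurate when $\mathcal E$ is large, provided that no distribution $\mu$ makes the bad configurations likely. This paper asks whether a narrow transformer can use the randomness of its own input, and which architectures become universal by doing so.

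Our \textbf{contributions} are the following.
\begin{enumerate}[nosep,leftmargin=*]
    \item We classify the universal architectures. The attention layers before the last one must together carry at least $d$ numbers, and nothing else is needed (Theorem~\ref{thm:threshold}).
    \item We show that two layers of uniform attention, with value dimensions $d$ and $1$, achieve the empirical-measure rate for every Lipschitz vector field (Theorem~\ref{thm:above}). For such networks $\mathcal E$ cannot tend to zero in general (Proposition~\ref{prop:essential}).
    \item For every architecture below the threshold, we find the order of the limiting error (Theorem~\ref{thm:below}). The lower bound places no restriction on weights, outputs, or feed-forward networks.
\end{enumerate}

Section~\ref{sec:problem} sets up the question, Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in the appendices.

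\subsection{Notation}

Throughout, $\Omega=[0,1]^d$, $\|\cdot\|$ is the Euclidean norm, and $B_r(z)$ is a closed ball. The space $\Pm(\Omega)$ of Borel probability measures carries the $1$-Wasserstein distance $\W$, which makes it compact. For $\z=(z_1,\dots,z_n)$ we write $\nu^n_\z=\frac1n\sum_i\delta_{z_i}$. The uniform norm on $\Omega\times\Pm(\Omega)$ is $\|\cdot\|_*$. The positive constants $c_d,C_d$ depend only on $d$ and may change between statements. By Theorem~1 of \citet{fournier},
\begin{equation}\label{eq:FG}
    \sup_{\mu\in\Pm(\Omega)}\E_{\z\sim\mu^{\otimes n}}\W(\mu,\nu^n_\z)\le C_d\,G_d(n),\qquad
    G_d(n)=\begin{cases} n^{-1/2} & d=1,\\ n^{-1/2}\log(n+1) & d=2,\\ n^{-1/d} & d\ge3.\end{cases}
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

Tokens communicate only through attention. We therefore measure a layer by the number of real values that it delivers to each token.

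\begin{definition}[Transformer of Profile $\m$]
Let $\m=(m_1,\dots,m_L)$ be positive integers. On tokens $z_0,\dots,z_n\in\Omega$, a transformer of profile $\m$ computes
\[
    h_i^0=\Phi_0(z_i),\qquad h_i^l=\Phi_l(h_i^{l-1},A_i^l),\quad l=1,\dots,L,
\]
and returns $h_i^L\in\R^d$ at token $i$. The maps $\Phi_l$ are ReLU networks. The vector $A_i^l\in\R^{m_l}$ is a concatenation of heads, each of the form
\[
    \frac{\sum_{j=0}^n \exp\langle Qh_i^{l-1},Kh_j^{l-1}\rangle\,Vh_j^{l-1}}{\sum_{j=0}^n \exp\langle Qh_i^{l-1},Kh_j^{l-1}\rangle}
\]
with its own matrices $Q,K,V$. The attention is \emph{uniform} if $Q=0$ in every head.
\end{definition}

The profile does not restrict the networks $\Phi_l$ or the dimensions of states, queries, and keys. A residual block with $H$ heads on $\R^e$, as in \citet{biswal}, is a layer with $m_l\le He$. We write $T(x,\z)$ for the output at the token $z_0=x$.

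\begin{definition}[Expected Transformer; \citealp{biswal}]
For $n\ge1$, let
\[
    \T_n(x,\mu)=\E_{\z\sim\mu^{\otimes n}}\,T(x,\z).
\]
\end{definition}

For a continuous $\F:\Omega\times\Pm(\Omega)\to\R^d$, the best achievable error is
\[
    e_n(\F,\m)=\inf\big\{\|\T_n-\F\|_*:\ T\text{ has profile }\m\big\}.
\]
We call $\m$ \emph{universal} if $\inf_n e_n(\F,\m)=0$ for every continuous $\F$. \emph{Our problem is to decide which profiles are universal, and to measure how far the others fall short.} The answer involves only
\[
    s=m_1+\dots+m_{L-1}\qquad\text{and}\qquad m=m_L,
\]
with $s=0$ when $L=1$. For rates we use the usual regularity condition.

\begin{assumption}[Lipschitz Continuity]\label{assump}
For some $\Lip>0$, all $x,y\in\Omega$, and all $\mu,\nu\in\Pm(\Omega)$,
\[
    \|\F(x,\mu)-\F(y,\nu)\|\le\Lip\big(\|x-y\|+\W(\mu,\nu)\big).
\]
\end{assumption}

\section{Theoretical Results}
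\label{sec:theory}

\subsection{The Universality Threshold}

\begin{theorem}[Universal Profiles]\label{thm:threshold}
A profile $(m_1,\dots,m_L)$ is universal if and only if $m_1+\dots+m_{L-1}\ge d$. In that case it remains universal with uniform attention.
\end{theorem}

For planar particles, for example, $(2,1)$ and $(1,1,1)$ are universal, while $(1,m)$ is not, however large $m$ is. The next two subsections make both directions quantitative.

\subsection{Approximating the Vector Field Above the Threshold}

\begin{theorem}[Center of Mass and One Scalar]\label{thm:above}
Let $s\ge d$, let $\F$ satisfy Assumption~\ref{assump}, and let $n\ge1$. There is a transformer $T$ of profile $\m$, with one uniform head per layer, such that for all $x\in\Omega$ and $\mu\in\Pm(\Omega)$,
\begin{equation}\label{eq:above}
    \E_{\z\sim\mu^{\otimes n}}\|T(x,\z)-\F(x,\mu)\|\le\Lip\left(\E_{\z\sim\mu^{\otimes n}}\W(\mu,\nu_\z^n)+\frac{75\,d^{3/2}}{\sqrt n}\right).
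\end{equation}
In particular, $e_n(\F,\m)\le C_d\Lip\,G_d(n)$. For $\m=(d,1)$, the transformer can be written with two residual blocks of embedding dimension $2d+2$.
\end{theorem}

The norm in \eqref{eq:above} is inside the expectation, so a single forward pass is accurate on average.

\begin{remark}[How the Sample Is Used]
If every particle is rounded to a grid, the digits of one real number can hold the whole histogram. A continuous network cannot round correctly on the cell boundaries, and $\mu$ may put mass exactly there. We therefore shift the grid by a generic function of the center of mass. This shift is random, but it is computed from the very particles that the boundaries must avoid. We handle this dependence by counting dimensions over $\Q$. If a sample spans a rational affine space of dimension $R$, only $O(d(R+1))$ values of the center of mass are dangerous, and the probability of each decays exponentially in $R$.
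\end{remark}

Theorem~\ref{thm:above} cannot be explained by uniform approximation at the particle level. Let
\[
    \mathcal E_n(T)=\sup_{(x,\z)\in\Omega^{n+1}}\big\|T(x,\z)-\F\big(x,\nu^{n+1}_{(x,\z)}\big)\big\|.
\]
This is at most the quantity $\mathcal E$ in Theorem~4.7 of \citet{biswal}.

\begin{proposition}[The Expectation Is Needed]\label{prop:essential}
Let $\F$ be continuous, and suppose that the function $\F(\cdot,\mu)$ determines $\mu$. For every profile $\m$,
\[
    \liminf_{n\to\infty}\ \inf_T\ \mathcal E_n(T)>0,
\]
where $T$ ranges over transformers of profile $\m$ with uniform attention.
\end{proposition}

One example is the attraction model $\F(x,\mu)=\int e^{-\|x-y\|^2}(y-x)\,d\mu(y)$. It determines $\mu$ by analytic continuation and Fourier inversion.

\subsection{Approximating the Vector Field Below the Threshold}

The hard target is a standard clustering objective, the $r$-median cost
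\[
    M_r(\mu)=\min_{c_1,\dots,c_r\in\Omega}\int\min_{j}\|z-c_j\|\,d\mu(z).
\]
It is a minimum of integrals of $1$-Lipschitz functions, so it is $1$-Lipschitz for $\W$.

\begin{theorem}[Sharp Limiting Error]\label{thm:below}
Let $s<d$.
\begin{enumerate}[label=\alph*),leftmargin=*]
    \item The vector field $\F(x,\mu)=(M_{4m}(\mu),0,\dots,0)$, for which $\Lip=1$, satisfies
    \[
        \liminf_{n\to\infty}e_n(\F,\m)\ge c_d\,m^{-1/(d-s)}.
    \]
    \item Every $\F$ satisfying Assumption~\ref{assump} obeys
    \[
        \limsup_{n\to\infty}e_n(\F,\m)\le 6\sqrt d\,\Lip\,m^{-1/(d-s)},
    \]
    and uniform attention suffices for this bound.
\end{enumerate}
\end{theorem}

\begin{remark}[The Exponent]
Each value pooled before the last layer removes one dimension from the problem. In the lower bound, we find a set, as large as a $(d-s)$-dimensional slice, on which the first $L-1$ layers see no randomness. On this set, two different groups of particles contribute equally to the last layer. A sample may almost never contain exactly these groups, and $T$ may be enormous, so a direct comparison of outputs is not enough. However, the coincidence forces $\T_n$ to solve a differential equation in the masses of the atoms. As $n\to\infty$ this becomes a transport equation, which $M_{4m}$ violates.
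\end{remark}

\paragraph{Comparison with Result From \citet{biswal}:}
Their Corollary~4.10 asserts that one attention layer of width $\Theta(d)$ suffices for their error bound, with arbitrarily small $\mathcal E$ and for every $n$. If the number of heads is bounded in terms of $d$, Theorem~\ref{thm:below}a) with $L=1$ shows that this is false. Reaching error $\varepsilon$ for large $n$ requires total value dimension of order $\varepsilon^{-d}$. Theorem~\ref{thm:above} shows that a second attention layer recovers the $\W$ rate (their case $p=1$) with width $\Theta(d)$ and one head per layer.

\subsection{Approximating the Mean Field Dynamics}

Extend $\F$ and $\T_n$ to $\R^d$ by projecting both the point and the measure onto $\Omega$. This preserves Lipschitz constants and uniform errors, and it does not affect solutions that stay in $\Omega$. Let $\mu^\F$ and $\mu^{\T_n}$ be the Lagrangian solutions of $\partial_t\mu+\nabla\cdot(\mathcal H(\cdot,\mu)\mu)=0$ with $\mu(0)=\mu_0$, for $\mathcal H=\F$ and $\mathcal H=\T_n$.

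\begin{corollary}\label{cor:dynamics}
For the transformer of Theorem~\ref{thm:above}, every $\mu_0\in\Pm(\Omega)$, and every $t\ge0$,
\[
    \W\big(\mu^\F(t),\mu^{\T_n}(t)\big)\le C_d\,\Lip\,G_d(n)\,t\,e^{2\Lip t}.
\]
\end{corollary}

\section{Related Works}
\label{sec:related}

\paragraph{Uniform Approximation:}
\citet{alberti} and \citet{siegel} approximate equivariant maps by pooling a growing number of features. \citet{furuya} approximate all continuous functions of a point and a measure with fixed embedding dimension and a fixed number of heads, but with a depth that depends on the accuracy. The recent results of \citet{furuya26} and \citet{approx26} also let the width or the depth grow. Theorem~\ref{thm:above} fixes both and pools $d+1$ numbers in total. By Theorem~\ref{thm:threshold}, no universal profile uses fewer.

\paragraph{Approximation for One Input Distribution:}
Encoding a discrete set in the digits of a sum goes back at least to \citet{zaheer}. \citet{yun} quantize the tokens to prove universality in $L^p$, and \citet{kajitsuka} show that one layer with one head suffices there. These arguments discard a set of small Lebesgue measure. The norm $\|\cdot\|_*$ ranges over all $\mu$, including those concentrated on the discarded set.

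\paragraph{Lower Bounds:}
The closest earlier lower bound is that of \citet{wagstaff}, who find two sets with the same pooled features and deduce that narrow Deep Sets are not universal. Our Borsuk--Ulam step follows this idea. The passage through the expectation and the treatment of the earlier layers are the additions made here. \citet{yu} show that too few heads force a large feed-forward network when the weights are bounded. Our obstruction holds for feed-forward networks of any size.

\paragraph{Randomness and Other Borrowed Tools:}
Externally supplied noise is known to make graph networks universal \citep{abboud}, and Theorem~\ref{thm:below}b) uses random features in the manner of \citet{rahimi}. In our setting the noise must be extracted from a sample of unknown law. Lemma~\ref{lem:generic} is a linear analogue of the Schanuel-type inequality for generic functions \citep{wilkie}. Lemma~\ref{lem:LO} combines the bound of \citet{erdos} with the rank argument of \citet{odlyzko}. The filling argument in Lemma~\ref{lem:waist} is due to \citet{gromov}; see also \citet{karasev12}, and \citet{karasev13} for a related theorem on colorings of the cube. We adapt it so that small components of the fibers are ignored.

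\section{Conclusion}

Averaging over a sample enlarges what a narrow transformer can express. The model is universal exactly when the layers before the last carry at least $d$ numbers, and below this threshold the limiting error has order $m_L^{-1/(d-s)}$. These are statements about expressivity. The construction in Theorem~\ref{thm:above} needs very large feed-forward networks and very high precision, and we make no claim that training finds it. Theorem~\ref{thm:below} is asymptotic in $n$, and its upper bound controls the mean of the output but not its variance.

\appendix

\section{Proof of Theorem~\ref{thm:above}}
\label{app:above}

We first construct the function that shifts the grid.

\begin{lemma}\label{lem:generic}
There is a continuous $\xi:\Omega\to(0,1)$ such that, for every nonzero finite-dimensional $\Q$-subspace $V\subset\R$,
\[
    \#\{a\in\Omega\cap V^d:\ \xi(a)\in V\}\le\dim_\Q V.
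\]
\end{lemma}

\begin{proof}
Fix integers $D,J\ge1$, matrices $A_0,\dots,A_D\in\Q^{d\times D}$, and vectors $b_0,\dots,b_D\in\Q^D$. Let $S$ be the compact set of $t\in\R^D$ such that $\|t\|\le J$ and the points $A_lt$ lie in $\Omega$ at mutual distances at least $1/J$. Let $\mathcal U$ consist of those $\xi\in C(\Omega)$ for which the system
\begin{equation}\label{eq:system}
    \xi(A_lt)=b_l\cdot t,\qquad l=0,\dots,D,
\end{equation}
has no solution in $S$. By compactness, $\mathcal U$ is open.

To prove density, take a Lipschitz function $\xi_0$ and a Lipschitz partition of unity $\chi_1,\dots,\chi_P$ on $\Omega$ whose supports have diameter less than $1/J$. Consider $\xi_c=\xi_0+\sum_kc_k\chi_k$ for $c\in\R^P$. Suppose that $t\in S$ solves \eqref{eq:system} for $\xi_c$. For each $l$, choose $k_l$ with $\chi_{k_l}(A_lt)\ge1/P$. Then $\chi_{k_l}(A_{l'}t)=0$ for $l'\ne l$, and in particular the $k_l$ are distinct. Hence \eqref{eq:system} expresses $c_{k_0},\dots,c_{k_D}$ as locally Lipschitz functions of $t$ and the other $P-D-1$ coordinates of $c$. The bad vectors $c$ thus lie in finitely many locally Lipschitz images of subsets of $\R^{P-1}$, and so form a null set. Therefore $\xi_c\in\mathcal U$ for arbitrarily small $c$.

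There are countably many sets $\mathcal U$. By Baire's theorem, their intersection contains a function with values in $(0,1)$. If this function violated the conclusion for a space $V$ of dimension $D$, a basis $t$ of $V$ would solve one of the systems \eqref{eq:system}.
\end{proof}

\begin{lemma}\label{lem:LO}
Let $v_1,\dots,v_n$ be vectors in a $\Q$-vector space. Suppose that $k$ of them are nonzero and that their span has dimension $r$. For independent uniform $\epsilon_i\in\{0,1\}$ and any vector $a$,
\[
    \mathbb P\Big(\sum_i\epsilon_iv_i=a\Big)\le 2\cdot2^{-r/2}(k+1)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. For $j\ge1$ nonzero real coefficients, \citet{erdos} bounds the probability of any value by $2^{-j}\binom{j}{\lfloor j/2\rfloor}$, which is at most $\min\{1/2,(j+1)^{-1/2}\}$.

Choose a basis among the $v_i$, and let $W_l$ be the span of its first $l$ vectors. Let $k_l\ge1$ count the $v_i$ in $W_l\setminus W_{l-1}$. Reveal their coefficients in the order $l=r,\dots,1$. At level $l$, the equation modulo $W_{l-1}$ prescribes a sum with $k_l$ nonzero coefficients in $W_l/W_{l-1}\cong\Q$. Some $k_l$ is at least $k/r$. Multiplying the $r$ bounds gives $2^{1-r}(r/(k+1))^{1/2}$, and $r\le2^r$ finishes the proof.
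\end{proof}

For tokens $z_0=x,z_1,\dots,z_n$, let $\nu$ be their empirical measure, and put
\[
    \bar z=\int z\,d\nu,\qquad \sigma^2=\int\|z-\bar z\|^2\,d\nu .
\]
Given an integer $N\ge1$, let $\mathcal B\subset\Omega^{n+1}$ be the set where $Nz_{ij}+\xi(\bar z)\in\Z$ for some token $i$ and coordinate $j$. This is the event that a particle lies on a cell boundary of the shifted grid.

\begin{lemma}\label{lem:bad}
For all $x\in\Omega$, $\mu\in\Pm(\Omega)$, and $n,N\ge1$,
\[
    \E_{\z\sim\mu^{\otimes n}}[\sigma\mathbf 1_{\mathcal B}]\le 36\,d^{3/2}(n+1)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Draw a pool of $2n$ independent points from $\mu$. Pair their indices by a uniformly random perfect matching, and keep one point from each pair by a fair coin. Up to order, the kept points have law $\mu^{\otimes n}$. We prove the bound conditionally on the pool. Let $R$ be the dimension of its affine hull over $\Q$, and let $2n-\kappa$ be the largest multiplicity of a point in it.

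At most $\kappa+1$ tokens differ from the most frequent point, so
\begin{equation}\label{eq:sigma}
    \sigma^2\le d(\kappa+1)/(n+1).
\end{equation}
Let $V$ be the $\Q$-span of $1$ and of all coordinates of $x$ and the pool. Then $\dim V\le1+d+d(R+1)\le d(R+3)$. We always have $\bar z\in V^d$, and on $\mathcal B$ we also have $\xi(\bar z)\in V$. By Lemma~\ref{lem:generic}, $\mathcal B$ forces $\bar z$ into a set of at most $d(R+3)$ points that depends only on $x$ and the pool.

Let $v_1,\dots,v_n$ be the differences within the pairs, and define $k$ and $r$ as in Lemma~\ref{lem:LO}. That lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
    \mathbb P(\mathcal B)\le2d(R+3)\,\big(\E\,2^{-r}\big)^{1/2}\Big(\E\frac1{k+1}\Big)^{1/2},
\end{equation}
where the expectations are over the matching.

We may reveal the matching one pair at a time. At each step we select any unmatched index, and its partner is uniform among the other unmatched indices. Suppose that $t$ pairs have been revealed, with $3t<R$, and let $W$ be the span of their differences. The unmatched points have affine dimension at least $R-2t>t\ge\dim W$. They therefore occupy at least two cosets of $W$. Select an index from an occupied coset with the fewest unmatched indices. With probability at least $1/2$ its partner lies in another coset, and then the rank increases. It follows that
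\[
    \E\,2^{-r}\le(3/4)^{R/3}.
\]
Now repeat the argument with $W=\{0\}$ at every step. While $2t<\kappa$, the unmatched points are not all equal, so the next difference is nonzero with probability at least $1/2$. Thus $k$ stochastically dominates a binomial variable with $\lceil\kappa/2\rceil$ trials and parameter $1/2$. Hence
\[
    \E\frac1{k+1}\le\frac{2}{\lceil\kappa/2\rceil+1}\le\frac4{\kappa+2}.
\]
Combining these estimates with \eqref{eq:sigma} and \eqref{eq:CS} bounds the conditional expectation by
\[
    4d^{3/2}(n+1)^{-1/2}(R+3)(3/4)^{R/6}.
\]
Finally, $(R+3)(3/4)^{R/6}\le9$ for all $R\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We first allow continuous tokenwise maps. Since $s\ge d$, uniform heads in the first $L-1$ layers can give every token all coordinates of $\bar z$. Unused values are set to zero. Fix a large integer $N$.

\emph{Step 1: continuous rounding.} For $0<\gamma<1/2$, let $\mathcal B_\gamma$ be the closed set where some $Nz_{ij}+\xi(\bar z)$ is within $\gamma$ of an integer. The functions $(x,\mu)\mapsto\E[\sigma\mathbf 1_{\mathcal B_\gamma}]$ are upper semicontinuous on a compact space. They decrease to $\E[\sigma\mathbf 1_{\mathcal B}]$ as $\gamma\downarrow0$. By Lemma~\ref{lem:bad} and compactness of their superlevel sets, some $\gamma$ satisfies
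\begin{equation}\label{eq:thick}
    \sup_{x,\mu}\E[\sigma\mathbf 1_{\mathcal B_\gamma}]\le36\,d^{3/2}(n+1)^{-1/2}+1/N.
\end{equation}
Make the floor function continuous by linear interpolation on the intervals $[j-\gamma,j]$, $j\in\Z$. Apply it to each $Nz_{ij}+\xi(\bar z)$, and call the resulting vector $k_i\in[0,N+1]^d$. We always have $|k_{ij}/N-z_{ij}|\le1/N$. Outside $\mathcal B_\gamma$, every $k_i$ belongs to $\{0,\dots,N\}^d$.

\emph{Step 2: the pooled scalar.} Let $\iota(k)=\sum_jk_j(N+1)^{j-1}$. Choose $\zeta>0$ such that $\zeta(n+1)(n+2)^{\iota(k)}<1$ on $[0,N+1]^d$. The last attention layer computes
\[
    Z=\frac1{n+1}\sum_{i=0}^n\frac{\|k_i\|^2+\zeta\,(n+2)^{\iota(k_i)}}{N^2}.
\]
Outside $\mathcal B_\gamma$, the fractional part of $(n+1)N^2Z$ is $\zeta\sum_i(n+2)^{\iota(k_i)}$. The digits of this last sum in base $n+2$ count the particles at each grid point. Thus, outside $\mathcal B_\gamma$, $Z$ takes finitely many values, and each determines $\hat\nu=\frac1{n+1}\sum_i\delta_{k_i/N}$. Interpolating between these values gives a continuous $D:\Omega\times\R\to\R^d$ with $D(x,Z)=\F(x,\hat\nu)$ there. Consequently,
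\begin{equation}\label{eq:decode}
    \|D(x,Z)-\F(x,\nu)\|\le\Lip\sqrt d/N\qquad\text{outside }\mathcal B_\gamma.
\end{equation}
On all of $\Omega^{n+1}$ we have $|Z-\int\|z\|^2d\nu|\le4d/N$. Therefore
\[
    \hat\sigma:=\big(Z-\|\bar z\|^2+4d/N\big)_+^{1/2}\qquad\text{satisfies}\qquad\sigma\le\hat\sigma\le\sigma+\sqrt{8d/N}.
\]

\emph{Step 3: the output.} Let $T(x,\z)$ be the projection of $D(x,Z)$ onto the ball with center $\F(x,\delta_{\bar z})$ and radius $\Lip\hat\sigma$. This is a continuous function of $(x,\bar z,Z)$. Since $\W(\nu,\delta_{\bar z})\le\sigma$, the ball contains $\F(x,\nu)$. Hence the projection preserves \eqref{eq:decode}, and the error on $\mathcal B_\gamma$ is at most $2\Lip\hat\sigma$. By \eqref{eq:thick},
\[
    \E\|T(x,\z)-\F(x,\nu)\|\le\Lip\left(\frac{72\,d^{3/2}}{\sqrt{n+1}}+\frac{2+\sqrt d}{N}+2\sqrt{\frac{8d}N}\right).
\]
Only two maps are nonlinear: the output map and the value pooled by the last layer. Approximate them uniformly on compact sets by ReLU networks, in that order. By uniform continuity, this changes $T$ by an arbitrarily small amount on $\Omega^{n+1}$. For large $N$, the expected error is then at most $74\Lip d^{3/2}/\sqrt n$. Adding $\Lip\,\W(\nu,\nu^n_\z)\le\Lip\sqrt d/(n+1)$ and $\Lip\,\E\W(\nu_\z^n,\mu)$ proves \eqref{eq:above}. The bound on $e_n$ follows from \eqref{eq:FG}.

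For $\m=(d,1)$, pad each token with zeros to $\R^d\times\R^d\times\R\times\R$. The first residual block writes $\bar z$ and the token's summand in $Z$ into the second and third slots. The second block writes $Z$ into the fourth slot, and the output network does the rest.
\end{proof}

\section{Proof of Theorem~\ref{thm:below}a)}
\label{app:lower}

The first lemma finds many separated paths on which a map to $\R^s$ is almost constant.

\begin{lemma}\label{lem:waist}
Let $0\le s<d$, let $\lambda:\Omega\to\R^s$ be continuous, and let $0<\eta\le1/20$ and $\varepsilon>0$. There are $t\in\R^s$ and at least $c_d\eta^{s-d}$ paths $\gamma_j:[-1,1]\to\Omega$ with the following properties. The endpoints of each path are at distance $\eta$, different paths are at distance at least $\eta$, and $\|\lambda\circ\gamma_j-t\|\le\varepsilon$.
\end{lemma}

\begin{proof}
For $s=0$, take segments starting at the points of a grid of spacing $3\eta$. Let $s\ge1$. After approximating $\lambda$ and multiplying it by a large constant, we may assume that $\lambda$ is smooth and aim for $\|\lambda\circ\gamma_j-t\|_\infty\le3$.

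\emph{Step 1: forms on $\R^s$.} Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Put $\chi(a)=\Theta(a+1)-\Theta(a)$. For $u\in\Z^s$ and $J\subset\{1,\dots,s\}$, define the \emph{basic form}
\[
    \omega_{u,J}=\prod_{j\notin J}\chi(t_j-u_j)\ \bigwedge_{j\in J}\mathrm d\Theta(t_j-u_j).
\]
These forms are linearly independent, and $\omega_{u,J}$ is supported in $\|t-u\|_\infty\le3/4$. The functions $\omega_{u,\emptyset}$ are a partition of unity. The exterior derivative of a basic form is a signed sum of at most $2s$ basic forms, whose indices differ from $u$ by at most $1$.

\emph{Step 2: collapsing small components.} Let $U_u=\{z\in\Omega:\|\lambda(z)-u\|_\infty<1\}$. Its components are relatively open and path connected. Call a component \emph{large} if its diameter exceeds $2\eta$. Let $f_u:U_u\to\Omega$ be the identity on large components, and let it send every other component to one of its own points. Then
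\[
    f(z)=\sum_u\omega_{u,\emptyset}(\lambda(z))\,f_u(z)
\]
is smooth and satisfies $\|f(z)-z\|\le2\eta$. If $z$ lies in no large component of any $U_u$, then near $z$ the map $f$ is a smooth function of $\lambda$. At such a point, the derivative of $(\lambda,f)$ has rank at most $s<d$.

Let $\Omega'=[1/4,3/4]^d$, and define $g:\Omega\times\Omega'\to\R^d$ by $g(z,y)=f(z)-y$. Let $\varpi$ be a smooth $d$-form on $\R^d$ with integral $1$ and support in $B_\eta(0)$. For a $k$-form $\omega$ on $\R^s$, integration along the fiber $\Omega$ defines a $k$-form on $\Omega'$,
\[
    \mathcal K\omega=\int_{z\in\Omega}\lambda^*\omega\wedge g^*\varpi .
\]
The integrand vanishes unless $\|z-y\|\le3\eta<1/4$, so it vanishes near $\partial\Omega$. Integration along the fiber therefore commutes with $\mathrm d$ \citep[\S6]{bott}. As $\varpi$ is closed, $\mathrm d\mathcal K=\mathcal K\mathrm d$. The linear homotopy from $f$ to the identity gives $\mathcal K1=1$.

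If the derivative of $(\lambda,f)$ annihilates a nonzero vector at $z$, contraction with that vector annihilates the integrand. Such a point $z$ contributes nothing to $\mathcal K\omega$. Hence
\begin{equation}\label{eq:support}
    \mathcal K\omega_{u,J}=0\quad\text{outside}\quad\bigcup_{z\in A_u}B_{3\eta}(z),
\end{equation}
where $A_u$ is the set of points of $U_u$ that lie in a large component of some $U_{u'}$. On any such component, $\|\lambda-u\|_\infty\le3$.

\emph{Step 3: filling.} A $k$-cochain is a continuous function $c:(\Omega')^{k+1}\to\R$. Its coboundary is
\[
    \mathsf Dc(o_0,\dots,o_{k+1})=\sum_i(-1)^ic(o_0,\dots,\widehat{o_i},\dots,o_{k+1}).
\]
Let $|c|$ be the probability that $c\ne0$ at independent uniform points of $\Omega'$. This quantity is subadditive. If $k\ge1$ and $\mathsf Dc=0$, then $c=\mathsf D[c(o,\cdot)]$ for every $o$. By Fubini's theorem, we can choose $o$ with $|c(o,\cdot)|\le|c|$.

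Let $I\omega(o_0,\dots,o_k)$ be the integral of $\mathcal K\omega$ over the affine simplex $[o_0,\dots,o_k]$. Stokes' theorem gives $\mathsf DI=I\mathrm d$. Only finitely many basic forms have $I\omega\ne0$. Let $\alpha$ be the maximum of $|I\omega|$ over basic forms. We claim that
\begin{equation}\label{eq:alpha}
    \alpha\ge(2s+1)^{-s}.
\end{equation}
We define a linear map $H$ from the span of the basic $k$-forms to $(k-1)$-cochains, for $k=s,\dots,1$, such that
\[
    \mathsf DH\omega=I\omega-H\mathrm d\omega.
\]
In degree $s$ the last term is zero. At each stage, the right side has zero coboundary by the identity in the degree above. For each basic form we can therefore choose $H\omega$ by fixing the first argument as described. Induction gives $|H\omega|\le\alpha\sum_{i=0}^{s-k}(2s)^i$. It also shows that $H\omega_{u,J}=0$ when $\|u\|$ is large.

For a basic $0$-form, $I\omega-H\mathrm d\omega$ again has zero coboundary, so it is constant. It is nonzero with probability at most $\alpha\sum_{i=0}^s(2s)^i\le\alpha(2s+1)^s$. If \eqref{eq:alpha} fails, this constant is zero. Now take $\omega=\sum_{\|u\|_\infty\le R}\omega_{u,\emptyset}$ for a large integer $R$. Then $I\omega=\mathcal K1=1$. By telescoping, $\mathrm d\omega$ involves only basic forms with $\|u\|_\infty\ge R$, so $H\mathrm d\omega=0$. This contradiction proves \eqref{eq:alpha}.

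\emph{Step 4: counting.} By \eqref{eq:support} and \eqref{eq:alpha}, there are $u$ and $k\le s$ such that a random $k$-simplex meets $\bigcup_{z\in A_u}B_{3\eta}(z)$ with probability at least $(2s+1)^{-s}$. Let $\{c_j\}$ be a maximal $3\eta$-separated subset of $A_u$. The balls $B_{6\eta}(c_j)$ cover this union.

A random $k$-simplex meets a given ball of radius $6\eta$ with probability at most $C_d\eta^{d-k}$. Indeed, it lies within $\eta$ of $C_d\eta^{-k}$ points $\sum_i\beta_io_i$ with fixed barycentric coordinates. Each of these has density at most $(2k+2)^d$, because some $\beta_i\ge1/(k+1)$. Hence there are at least $c_d\eta^{s-d}$ points $c_j$.

Each $c_j$ lies in a large component. Follow a path in that component from $c_j$ until it first reaches distance $\eta$ from $c_j$. These paths have the required properties with $t=u$.
\end{proof}

\begin{lemma}\label{lem:collision}
Let $s<d$ and $r=4m$. There is $\eta\ge c_dm^{-1/(d-s)}$, depending only on $d,s,m$, with the following property. For all continuous $\lambda:\Omega\to\R^s$ and $\phi:\Omega^2\to\R^{2m}$, some fiber of $\lambda$ contains points $x,y_1,\dots,y_r,y_1',\dots,y_r'$ such that
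\begin{equation}\label{eq:collision}
    \sum_{j=1}^r\phi(x,y_j)=\sum_{j=1}^r\phi(x,y'_j),
\end{equation}
and $3r/2$ of the points $y_j,y_j'$ are at mutual distances at least $\eta$.
\end{lemma}

\begin{proof}
Take the largest $\eta\le1/20$ for which the bound $c_d\eta^{s-d}$ in Lemma~\ref{lem:waist} is at least $r$. Given $\varepsilon$, keep $r$ of the paths and set $x=\gamma_1(0)$. Let $\Sigma$ be the $2m$-skeleton of the cube $[-1,1]^r$. It is $(2m-1)$-connected, so there is a continuous odd map $S^{2m}\to\Sigma$, built by extending over one hemisphere at a time. The Borsuk--Ulam theorem then gives a zero in $\Sigma$ of the odd map
\[
    a\mapsto\sum_{j=1}^r\big[\phi(x,\gamma_j(a_j))-\phi(x,\gamma_j(-a_j))\big]\in\R^{2m}.
\]
Put $y_j=\gamma_j(a_j)$ and $y_j'=\gamma_j(-a_j)$. At least $r/2$ coordinates of $a$ equal $\pm1$. The corresponding $y_j'$, together with all the $y_j$, are $\eta$-separated. Finally, let $\varepsilon\to0$ along a subsequence on which all the points converge. The limits lie in one fiber and retain both properties.
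\end{proof}

The next lemma shows that the expectation inherits a constraint from \eqref{eq:collision}.

\begin{lemma}\label{lem:transport}
Let $r\ge2$ and $\varepsilon>0$. There is $n_0=n_0(r,d,\varepsilon)$ such that the following holds for $n\ge n_0$. Let
\[
    u(\mu)=\int\rho\Big(\sum_{i=1}^n\varphi(z_i)\Big)\,d\mu^{\otimes n}(\z),\qquad\text{where}\quad\sum_{j=1}^r\varphi(y_j)=\sum_{j=1}^r\varphi(y'_j),
\]
with arbitrary vector-valued $\varphi$ and real-valued $\rho$. Let $F:\Pm(\Omega)\to[0,\sqrt d]$ be $1$-Lipschitz. Suppose that $|u-F|\le e\le1$ on the measures supported by the points $y_j,y_j'$. Then
\[
    \big|F(\nu^r_{\mathbf y})-F\big(\tfrac12\nu^r_{\mathbf y}+\tfrac12\nu^r_{\mathbf y'}\big)\big|\le2e+\varepsilon.
\]
\end{lemma}

\begin{proof}
For $(a,b)\in(0,\infty)^{2r}$, let $\beta=\sum_ja_j\delta_{y_j}+\sum_jb_j\delta_{y'_j}$, and let $w$ be its total mass. Set $f(a,b)=u(\beta/w)$, so that $|f|\le\sqrt d+1$. The function $w^nf$ is the integral of $\rho(\sum_i\varphi(z_i))$ against $\beta^{\otimes n}$. Write $(n)_k$ for the falling factorial. For $n\ge r$,
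\[
    \partial_{a_1}\cdots\partial_{a_r}(w^nf)=(n)_r\int\rho\Big(\sum_{j=1}^r\varphi(y_j)+\sum_{i=1}^{n-r}\varphi(z_i)\Big)d\beta^{\otimes(n-r)}=\partial_{b_1}\cdots\partial_{b_r}(w^nf).
\]
Expand both sides by the Leibniz rule, writing $\partial_{a_S}=\prod_{j\in S}\partial_{a_j}$ for $S\subset\{1,\dots,r\}$. The terms with no derivative on $f$ cancel. Dividing by $(n)_{r-1}w^{n-r+1}$ gives
\begin{equation}\label{eq:pde}
    \sum_{j=1}^r(\partial_{a_j}-\partial_{b_j})f=-\sum_{|S|\ge2}\frac{(n)_{r-|S|}}{(n)_{r-1}}\,w^{|S|-1}(\partial_{a_S}-\partial_{b_S})f .
\end{equation}
Each ratio of falling factorials is at most $1/(n-r+2)$.

Let $\psi$ be a smooth probability density with compact support in $(0,\tau)^{2r}$, where $\tau=\varepsilon/(8r\sqrt d)$. For $0\le\theta\le1/2$, let $P_\theta$ be the point with all $a_j=(1-\theta)/r$ and all $b_j=\theta/r$. Define
\[
    \bar f(\theta)=\int f(P_\theta+v)\,\psi(v)\,dv.
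\]
Differentiate in $\theta$, substitute \eqref{eq:pde}, and integrate by parts to remove all derivatives from $f$. This yields
\[
    |\bar f'(\theta)|\le\frac{C(r,d,\varepsilon)}{n-r+2}.
\]
For large $n$, we thus have $|\bar f(0)-\bar f(1/2)|\le\varepsilon/2$. The normalized measures associated with $P_\theta+v$ and $P_\theta$ are within $2r\tau\sqrt d=\varepsilon/4$ in $\W$. Hence $\bar f(\theta)$ is within $e+\varepsilon/4$ of $F((1-\theta)\nu^r_{\mathbf y}+\theta\nu^r_{\mathbf y'})$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}a)]
Let $T$ have profile $\m$. Run it on a single token $z$. Let $\lambda(z)\in\R^s$ list the values in all heads of the first $L-1$ layers, and let $h(z)$ be the state that enters the last layer. Both maps are continuous.

Suppose that $z_0,\dots,z_n$ lie in one fiber of $\lambda$. In the first layer, if $L>1$, all tokens offer the same values. Each head returns its common value, whatever the attention weights, so every token reaches the state that it would reach alone. By induction, token $i$ enters the last layer in state $h(z_i)$.

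For each head of the last layer, form the vector
\[
    \exp\langle Qh(x),Kh(y)\rangle\,\big(1,Vh(y)\big).
\]
There are at most $m$ heads. After padding with zeros, these vectors therefore make up a continuous map $\phi(x,y)\in\R^{2m}$. For fixed $x$, and for $z_1,\dots,z_n$ in the fiber of $x$, the output $T(x,\z)$ is a function of $\sum_{i=1}^n\phi(x,z_i)$.

Take $r=4m$, $\eta$, and the points $x,y_j,y_j'$ from Lemma~\ref{lem:collision}. On measures supported by the $y_j,y_j'$, the first coordinate of $\T_n(x,\cdot)$ has the form required by Lemma~\ref{lem:transport}.

Clearly $M_r(\nu^r_{\mathbf y})=0$. The measure $\frac12\nu^r_{\mathbf y}+\frac12\nu^r_{\mathbf y'}$ has $3r/2$ atoms that are $\eta$-separated, each of mass at least $1/(2r)$. For any $r$ centers, at least $r/2$ of these atoms are at distance at least $\eta/2$ from every center. Its $r$-median cost is therefore at least $\eta/8$. Lemma~\ref{lem:transport} now gives
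\[
    \|\T_n-\F\|_*\ge\eta/16-\varepsilon/2\qquad\text{for }n\ge n_0(r,d,\varepsilon);
\]
this is trivial if the error exceeds $1$. Neither $\eta$ nor $n_0$ depends on $T$, so the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:below}b)}

Here the early layers see only $s$ coordinates. When these fluctuate, we turn the fluctuation into an almost uniform angle, which selects a random feature. Let $\Xi(v)=\operatorname{dist}(v,\Z^s)^2$.

\begin{lemma}\label{lem:angle}
Let $1\le s\le d$ and $\varepsilon>0$, and let $b$ be a smooth probability density on $\R/\Z$. As $\Lambda\to\infty$, we have $\E\,b(\Lambda\Xi(Y))\to1$, uniformly over Gaussian vectors $Y\in\R^s$ with any mean and with covariance of trace in $[\varepsilon^2,d]$.
\end{lemma}

\begin{proof}
Condition on the part of $Y$ orthogonal to a unit top eigenvector $e$ of its covariance. Then $Y=v+te$, where $t$ has a centered Gaussian density $p$ with variance in $[\varepsilon^2/d,d]$. The function $t\mapsto\Xi(v+te)$ is piecewise quadratic with second derivative $2$. It has at most $s+1$ pieces in each unit interval. On any piece $J$, van der Corput's lemma \citep[Chapter~VIII, \S1.2]{stein} gives
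\[
    \Big|\int_Je^{2\pi iq\Xi(v+te)}p(t)\,dt\Big|\le C|q|^{-1/2}\Big(\sup_Jp+\int_J|p'|\Big),\qquad q\neq0.
\]
Summing over the pieces yields $|\E\,e^{2\pi iq\Xi(Y)}|\le C(d,\varepsilon)|q|^{-1/2}$. Apply this to the absolutely convergent Fourier series of $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}b)]
As in Appendix~\ref{app:above}, it suffices to use continuous tokenwise maps for each $n$. If $m\le2$, the output $\F(x,\delta_0)$ already satisfies the bound. Let $m\ge3$ and fix $0<\varepsilon<1$. Split $z=(z',z'')\in[0,1]^s\times[0,1]^{d-s}$. Let $\bar z(\mu)$ be the mean of $z'$ under $\mu$, and let $\sigma(\mu)^2$ be the trace of its covariance.

\emph{Step 1: measures near a slice.} Let $\ell=\lfloor(m-2)^{1/(d-s)}\rfloor\ge m^{1/(d-s)}/6$. Divide $[0,1]^{d-s}$ into $\ell^{d-s}\le m-2$ equal cubes. Choose a continuous partition of unity $\psi_c$, indexed by their centers, with $\psi_c$ supported within $\sqrt d/\ell$ of $c$. Then
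\begin{equation}\label{eq:slice}
    \tilde\mu:=\delta_{\bar z(\mu)}\otimes\sum_c\Big(\int\psi_c(z'')\,d\mu\Big)\delta_c\qquad\text{satisfies}\qquad\W(\mu,\tilde\mu)\le\sigma(\mu)+\sqrt d/\ell .
\end{equation}
Let $\nu$ again be the empirical measure of the $n+1$ tokens. If $s=0$, pool the $\psi_c$ and return $\F(x,\tilde\nu)$. The result follows from \eqref{eq:slice} and \eqref{eq:FG}. Assume from now on that $s\ge1$.

\emph{Step 2: random features.} Finite sums of functions $a(x)\exp\int\varphi\,d\mu$, with $a,\varphi\in C(\Omega)$, form an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem, there are continuous $a_j:\Omega\to\R^d$ and $\varphi_j:\Omega\to\R$ such that
\[
    \Big\|\F-\sum_{j=1}^JF_j\Big\|_*\le\varepsilon,\qquad F_j(x,\mu)=a_j(x)\exp\int\varphi_j\,d\mu .
\]
Choose smooth probability densities $b_1,\dots,b_J$ on $\R/\Z$ with disjoint supports. Choose a continuous $\varphi(z,\theta)$ that equals $\varphi_j(z)$ for $\theta\in\operatorname{supp}b_j$. By Lemma~\ref{lem:angle}, fix $\Lambda$ so that
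\begin{equation}\label{eq:Lambda}
    \sum_j\big|\E\,b_j(\Lambda\Xi(Y))-1\big|\,\|F_j\|_*\le\varepsilon
\end{equation}
for all Gaussian vectors $Y$ allowed in that lemma.

The first $L-1$ layers pool $\bar z(\nu)$, and every token computes $\theta=\Lambda\Xi(\sqrt n\,\bar z(\nu))$. The last layer pools $\varphi(z,\theta)$, $\|z'\|^2$, and the $\psi_c(z'')$. This uses at most $m$ values. They determine $\sigma(\nu)$, $\tilde\nu$, and each product
\[
    b_j(\theta)F_j(x,\nu)=b_j(\theta)\,a_j(x)\exp\int\varphi(z,\theta)\,d\nu(z).
\]
Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\varepsilon]$, and one on $[2\varepsilon,\infty)$. Return
\[
    T(x,\z)=\chi(\sigma(\nu))\sum_jb_j(\theta)F_j(x,\nu)+\big(1-\chi(\sigma(\nu))\big)\F(x,\tilde\nu).
\]
These outputs are bounded uniformly in $n$.

\emph{Step 3: the limit.} Let $(x_n,\mu_n)$ maximize the error of $\T_n$. Pass to a subsequence that attains the upper limit of the errors, and along which $x_n\to x$, $\mu_n\to\mu$, and $\sqrt n\,\bar z(\mu_n)$ converges modulo $\Z^s$. By \eqref{eq:FG}, $\nu\to\mu$ in probability. By the central limit theorem for bounded triangular arrays, $\sqrt n\,\bar z(\nu)$ converges in law, modulo $\Z^s$, to a Gaussian $Y$ whose covariance has trace $\sigma(\mu)^2$. Since $\Xi$ is continuous and periodic,
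\[
    \T_n(x_n,\mu_n)\longrightarrow\chi(\sigma(\mu))\sum_j\E[b_j(\Lambda\Xi(Y))]\,F_j(x,\mu)+\big(1-\chi(\sigma(\mu))\big)\F(x,\tilde\mu).
\]
If $\chi(\sigma(\mu))>0$, the sum over $j$ is within $2\varepsilon$ of $\F(x,\mu)$ by \eqref{eq:Lambda}. If $\chi(\sigma(\mu))<1$, then $\F(x,\tilde\mu)$ is within $\Lip(2\varepsilon+\sqrt d/\ell)$ of $\F(x,\mu)$ by \eqref{eq:slice}. Letting $\varepsilon\to0$ proves the bound.
\end{proof}

\section{Proofs of Theorem~\ref{thm:threshold}, Proposition~\ref{prop:essential}, and Corollary~\ref{cor:dynamics}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Lipschitz functions are dense in the continuous functions on the compact metric space $\Omega\times\Pm(\Omega)$. Theorem~\ref{thm:above} therefore gives universality when $s\ge d$.

Let $s<d$, and take $\F$ from Theorem~\ref{thm:below}a), with $r=4m$. There is $n_0$ such that $\inf_{n\ge n_0}e_n(\F,\m)>0$. For $n<n_0$, restrict to measures with masses $p_0,\dots,p_r$ on $r+1$ collinear points of spacing $1/r$. There $\T_n(x,\cdot)$ is a polynomial in $p$ of degree less than $n_0$, whereas $M_r=\frac1r\min_ip_i$ is not a polynomial. Polynomials of bounded degree form a closed subspace, so these errors are also bounded away from zero.
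\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:essential}]
Let $P=m_1+\dots+m_L$. With uniform attention, all tokens receive the same list of pooled values. This list is a continuous map from configurations to $\R^P$. The output at a token depends only on that token and the list.

Fix disjoint nondegenerate segments $\gamma_0,\dots,\gamma_P:[-1,1]\to\Omega$. For $a\in S^P$, place $\lfloor n/(2P+2)\rfloor$ tokens at each $\gamma_j(a_j)$. Call the remaining tokens probes. Place them independently of $a$, so that their empirical measure tends to Lebesgue measure. The empirical measure of all tokens converges, uniformly in $a$, to
\[
    \mu_a=\frac12\,\mathrm{Leb}+\frac1{2P+2}\sum_{j=0}^P\delta_{\gamma_j(a_j)}.
\]
Since $\mu_a\ne\mu_{-a}$, the hypothesis and compactness give
\[
    c:=\min_{a\in S^P}\max_{x\in\Omega}\|\F(x,\mu_a)-\F(x,\mu_{-a})\|>0.
\]
For any $T$ and $n$, the Borsuk--Ulam theorem provides $a$ such that the configurations for $a$ and $-a$ have the same pooled values. Their outputs then agree at every probe. The probes become dense and $\F$ is uniformly continuous. Hence $\mathcal E_n(T)\ge c/2-o(1)$, uniformly in $T$.
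\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
This is the stability argument of \citet{dobrushin}, as used in Theorem~4.14 of \citet{biswal}. The map $T$ is Lipschitz on $\Omega^{n+1}$, so $\T_n$ is Lipschitz in $(x,\mu)$, as one sees by coupling the samples. Both extended fields are thus bounded and Lipschitz, and they generate unique flows $X$ and $Y$. Put $D(t)=\int\|X(t,x)-Y(t,x)\|\,d\mu_0(x)$. This dominates $\W(\mu^\F(t),\mu^{\T_n}(t))$, so
\[
    D(t)\le t\,\|\T_n-\F\|_*+2\Lip\int_0^tD(t')\,dt'.
\]
Gr\"onwall's inequality and Theorem~\ref{thm:above} complete the proof.
\end{proof}

\end{document}
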